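# Stability, low regret & a common currency in matching markets with bandit learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** People often learn what they want only by being matched. Cen and Shah (2022) showed that suitable costs and transfers let a platform offer such learners stability, low optimal regret, fairness and high social welfare at once, and they asked which rules do so. We classify the matchings that such rules can produce, assuming that unrelated markets do not affect each other and that mild regularity conditions hold. Every successful rule gives each pair a single score, sorts the scores into tiers, and maximizes an additive surplus within each tier. A rule that guarantees more than half of the optimal welfare has only one tier, so it runs a Shapley–Shubik market in some currency. If the rule does not depend on the unit of value, it maximizes a sum of $q$-th powers for some $q\in(0,\infty]$, and the best welfare guarantee for that $q$ is exactly $2^{-|1-1/q|}$. The balanced transfer of Cen and Shah lies at $q=\infty$. We do not assume that the rule is anonymous, local, budget balanced or optimizing anything.

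## 1 INTRODUCTION

A worker finds out which jobs suit her by holding them, and an employer finds out whom to hire by hiring. A platform that pairs the two sides therefore decides both who gets what and who learns what. These roles can conflict. An agent's untested hopes about a partner may push other agents into worse matches without ever being put to the test.

Platforms can also charge fees and arrange payments. We ask: *which ways of matching people can be made compatible with learning, if the platform may attach any costs and transfers that it likes?*

**From impossibility to possibility.** In the model of Liu et al. (2020), agents report upper confidence bounds (UCBs), and the platform picks a matching that is stable for these reports. Some agents may then suffer linear regret against their best stable partner. Cen and Shah (2022) showed that costs and transfers change this conclusion. Under their *balanced transfer*, partners split their joint value equally. Every agent then has logarithmic optimal regret, and welfare is at least half of the optimum. Two other rules that they studied do not deliver all of these guarantees, and they left the characterization of successful rules open.

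**Our focus.** A cost or transfer may depend on the reports of the entire market. With such freedom, the platform can make any matching uniquely stable, so one might expect the successful rules to have no common form. We show that they do. A successful rule must behave as though the values of all agents were converted into one currency, which can be added within tiers.

Section 3 sets up the problem. Section 4 gives the classification (Theorem 1) and shows that the only way to beat the welfare guarantee of the balanced transfer is to maximize an additive surplus (Theorem 2). Section 5 treats local rules, unit-free rules and markets in which payments are lossy.

## 2 RELATED WORK

**Matching markets with bandit learners.** Liu et al. (2020) combined stable matching (Gale and Shapley, 1962) with UCB learning. Later work obtains low optimal regret for one side by restricting preferences (Basu et al., 2021) or by exploring without stability at each step (Kong and Li, 2023). Jagadeesan et al. (2021) learn the equilibria of Shapley and Shubik (1971), and Lin (2025) runs top trading cycles on UCBs. These works analyze particular mechanisms, whereas we prove a converse over a whole class. Our regret upper bound uses the usual counting argument for combinatorial UCB (Chen et al., 2013).

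**Costs and transfers.** The balanced transfer aligns the preferences of partners, which makes the stable matching unique and greedy (Eeckhout, 2000). Pycia (2012) relates alignment to Nash bargaining in coalition formation. Peng and Tang (2026) characterize the gain-sharing rules that avoid proposal cycles. These results concern rules fixed pair by pair, and they are the closest precedents for our Proposition 3. Echenique et al. (2024) introduce a family of additive objectives that interpolates between utilitarian and greedy matching. We derive objectives of this kind from regret guarantees.

**Monotonicity and additivity.** Our argument passes through a version of the monotonicity of Maskin (1999). Kara and Sönmez (1996) show that a monotone selection of stable matchings cannot discard any of them. Their idea of forcing a given matching by adjusting outside options underlies our Lemma C.3. Mishra and Quadir (2014) show that truthful non-bossy auctions of one object maximize a score, which corresponds to a star in our setting.

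Additive representations have been derived from truthfulness (Roberts, 1979; Nath and Sen, 2015) and from consistency in bargaining over convex sets (Lensberg, 1987). Sasaki (1995) axiomatizes the core of the assignment game, taking transferable utility as given. We assume none of these structures. Our associativity argument adapts the closure conditions of conjoint measurement (Krantz et al., 1971).

## 3 PROBLEM STATEMENT

### 3.1 Setup

There are countably infinite populations of users and providers. A market consists of any $N$ users and $L$ providers. A *profile* $\psi\in\mathbb R^{2NL}$ gives the value $\psi(a,a')$ of each agent $a$ for each agent $a'$ on the other side. The true profile is $\mu$.

The *label* of a pair $e=(u,p)$ is $\psi_e=(\psi(u,p),\psi(p,u))$. For a label $x$, we write $|x|=x_1+x_2$. A pair is *acceptable* if both entries of its label are positive, and $G(\psi)$ is the labeled graph of acceptable pairs.

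**Matching.** A matching is a set of disjoint pairs. The platform commits to a *rule* $(\mathcal M,\mathcal C,\mathcal T)$. Given reports $\psi$, it chooses the matching $\mathcal M(\psi)$, costs $\mathcal C(a,a';\psi)$ and transfers $\mathcal T(a,a';\psi)=-\mathcal T(a',a;\psi)$. The partner of $a$ is $\mathcal M(a;\psi)$. Payoffs are
$$V(a,a';\psi)=\psi(a,a')-\mathcal C(a,a';\psi)+\mathcal T(a,a';\psi),\qquad V(a,\emptyset;\psi)=0 .$$
We only consider rules without generic ties. That is, for almost every $\mu$, no agent gets the same payoff from two different options, counting $\emptyset$ as an option.

**Bandit learners.** When $a$ is matched to $a'$, it observes an independent reward from $\mathcal N(\mu(a,a'),\sigma^2)$. It starts with $T_0(a,a')\in\{1,2,\dots,\infty\}$ samples, where $\infty$ means that it knows $\mu(a,a')$. At time $t$, it has $T_{t-1}(a,a')$ samples with mean $\hat\mu_t(a,a')$, and it reports
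$$\nu_t(a,a')=\hat\mu_t(a,a')+\sqrt{2\sigma^2\alpha\log(t)/T_{t-1}(a,a')}$$
for a fixed $\alpha>2$. The platform then forms $\mathcal M(\nu_t)$.

This setup extends that of Cen and Shah (2022) in two ways, both of which our proofs use. Values may be negative, so some pairs are unacceptable. Initial knowledge may be one-sided or complete, as it is for the providers of Liu et al. (2020).

### 3.2 Desiderata

***(a) Stability.*** A matching is stable at $\psi$ if, under $V(\cdot,\cdot;\psi)$, no agent has a negative payoff and no user and provider strictly prefer each other to their assignments. A rule is *stable* if $\mathcal M(\psi)$ is stable at $\psi$ for every $\psi$.

***(b) Low regret.*** Let $\bar v(a)$ be the highest payoff of $a$ in a matching that is stable at $\mu$. The *optimal regret* of $a$ is
$$\bar R_T(a)=\sum_{t=1}^T\mathbb E\big[\bar v(a)-V(a,\mathcal M(a;\nu_t);\mu)\big].$$
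A rule has *low regret* if $\bar R_T(a)\le O(\log T)$ for every agent, in every market, for almost every $\mu$ and all $\sigma>0$ and $T_0$. *Sublinear regret* is defined in the same way with $o(T)$.

Cen and Shah evaluate the costs and transfers in both terms at $\nu_t$. We evaluate them at $\mu$, because a general rule could otherwise erase regret by fining the benchmark match whenever it is not played. For their balanced and pricing rules, the quantity above is the one that their proofs bound.

***(c) Fairness.*** A rule is unfair if one agent's optimal regret is $O(\log T)$ while another's grows faster. Low regret implies fairness.

***(d) High social welfare.*** The map $\mathcal M$ is *$\kappa$-high* if, for every $\psi$ and every matching $M$ in $G(\psi)$,
$$\sum_{e\in\mathcal M(\psi)}|\psi_e|\ \ge\ \kappa\sum_{e\in M}|\psi_e| .$$
Welfare is high if this holds for some $\kappa>0$.

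### 3.3 Conditions on the matching map

The following conditions concern $\mathcal M$ alone. The first says that unrelated markets do not affect each other.

**Definition 1.** $\mathcal M$ is *separable* if $\mathcal M(\psi)$ is a matching in $G(\psi)$ that depends only on the pairs and labels of $G(\psi)$, and $\mathcal M(G\cup G')=\mathcal M(G)\cup\mathcal M(G')$ whenever $G$ and $G'$ share no agent.

Call $\psi$ *regular* if $\mathcal M$ is constant near $\psi$. Let $F(\psi)$ be the set of matchings chosen at regular profiles arbitrarily close to $\psi$.

**Definition 2.** $\mathcal M$ is *tame* if (i) almost every profile is regular, (ii) $\mathcal M$ changes value finitely many times along each line parallel to a coordinate axis, and (iii) $\mathcal M(\psi)\in F(\psi)$ for all $\psi$.

Every semialgebraic map satisfies (i) and (ii). Condition (iii) only restricts how ties are broken.

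The last condition concerns markets with four agents. Let $e=(u,p)$ compete with one rival pair at $u$ and another at $p$. Fix positive labels $x,x',x''$. Let $P(\lambda;y,z)$ be the path in which $e$ has label $\lambda x$ and the rivals have labels $yx'$ and $zx''$. A rival with scale $0$ is absent. The *entry threshold* of $e$ is
$$\theta(y,z)=\inf\{\lambda>0:\{e\}\in F(P(\lambda;y,z))\}.\tag{1}$$

**Definition 3.** $\mathcal M$ has *no jumps* if, for all such pairs and labels, $\theta(y,z)$, $\theta(y,0)$ and $\theta(0,z)$ are continuous in $y,z>0$.

For example, when $x=x'=x''$, the balanced transfer has $\theta(y,z)=\max(y,z)$, and welfare maximization has $\theta(y,z)=y+z$.

## 4 MAIN RESULTS

We first describe a family of matching maps and then show that there are no others. Proofs are deferred to the Appendix.

An *index* assigns to each pair $e$ a nondecreasing function $H_e:(0,\infty)^2\to(0,\infty)$ such that $\lambda\mapsto H_e(\lambda x)$ is an increasing bijection of $(0,\infty)$ for each $x$. Such a function is continuous.

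A *tier system* partitions $(0,\infty)$ into open intervals and single points, called *tiers*. Each interval $(l,r)$ carries a continuous, strictly increasing function $\varphi$ with $\varphi(l^+)=0$, called its *currency*. At a single point, we set $\varphi=1$.

> **Algorithm 1: Tiered surplus maximizer**
>
> 1. Put each acceptable pair $e$ in the tier that contains $H_e(\psi_e)$.
> 2. Visit the occupied tiers from highest to lowest.
> 3. Among the current tier's pairs whose agents are both still unmatched, add a matching that maximizes $\sum_e\varphi(H_e(\psi_e))$. Break ties lexicographically, using a fixed enumeration of all pairs.

If all tiers are points, this is greedy matching. If there is one tier, it is maximum-weight matching.

**Theorem 1.** *Let $\mathcal M$ be separable, tame, without jumps, and $\kappa$-high for some $\kappa>0$. The following are equivalent.*

*(a) Some costs and transfers make $\mathcal M$ stable with sublinear regret.*

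*(b) Some transfers, with no costs, make $\mathcal M$ stable and fair with low regret.*

*(c) There is a tiered surplus maximizer that agrees with $\mathcal M$ at almost every profile of every market.*

*In case (b), the transfers can be chosen so that, for almost every $\mu$,*
$$\bar R_T(a)\le\Delta_{\max}(a)\,NL\left(\frac{8\sigma^2\alpha\log T}{\Delta^2}+\frac{4(\alpha-1)}{\alpha-2}\right).\tag{2}$$
*Here $\Delta_{\max}(a)$ is the largest difference between two values of $V(a,\cdot\,;\mu)$, and $\Delta$ is the radius of an open sup-norm ball around $\mu$ on which $\mathcal M$ is constant.*

The main implication is (a) $\Rightarrow$ (c). The hypotheses do not say that the platform ranks matchings or compares the values of different agents. The conclusion gives one index and one tier system that govern markets of every size.

**Beating one half.** Any boundary between tiers can cost half of the welfare. This gives a sharper conclusion for rules that improve on the balanced transfer.

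**Theorem 2.** *Suppose that $\mathcal M$ satisfies the hypotheses of Theorem 1 and condition (a), with $\kappa>1/2$. Then there are continuous nondecreasing functions $h_e>0$ such that, for almost every $\psi$, the matching $\mathcal M(\psi)$ maximizes $\sum_{e\in M}h_e(\psi_e)$ over matchings $M$ in $G(\psi)$.*

Thus $\mathcal M(\psi)$ is the equilibrium matching of a Shapley–Shubik market in which pair $e$ may divide the surplus $h_e(\psi_e)$ freely.

## 5 EXAMPLE SETTINGS

### 5.1 Local rules

A rule is *local* if the costs and transfer of a pair depend only on that pair and its label. All three examples of Cen and Shah are local.

**Proposition 3.** *Let $\mathcal M$ satisfy the hypotheses of Theorem 1. If a local rule makes $\mathcal M$ stable with sublinear regret, then $\mathcal M$ is almost everywhere the greedy matching for some index, and $\kappa\le1/2$.*

The balanced transfer is therefore optimal among these rules. To guarantee more, a payment must respond to reports from outside the pair.

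### 5.2 Unit-free rules

The model has no natural unit of value. Call $\mathcal M$ *unit-free* if $\mathcal M(\lambda\psi)=\mathcal M(\psi)$ for all $\lambda>0$. In this case, we do not need to assume the absence of jumps.

Let $H$ be an index with $H_e(\lambda x)=\lambda H_e(x)$. Suppose that there are constants $0<m\le m'<\infty$ with
$$m|x|\le H_e(x)\le m'|x|\quad\text{for all }e,x.\tag{3}$$
For $q\in(0,\infty)$, the *$\ell_q$ map* with index $H$ maximizes $\sum_{e\in M}H_e(\psi_e)^q$. The *$\ell_\infty$ map* is greedy in $H$. Ties are broken as in Algorithm 1.

**Theorem 4.** *A separable, tame, unit-free map belongs to a rule satisfying all four desiderata if and only if it agrees almost everywhere with an $\ell_q$ map for some $q\in(0,\infty]$.*

*Every $\ell_q$ map is separable, tame, unit-free and $\frac{m}{m'}2^{-|1-1/q|}$-high. No $\ell_q$ map is $\kappa$-high for any $\kappa>2^{-|1-1/q|}$.*

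For $H_e(x)=|x|$, the guarantee is exactly $2^{-|1-1/q|}$. It equals $1$ at $q=1$, which is welfare maximization. It equals $1/2$ at $q=\infty$, which is the balanced transfer applied to acceptable pairs.

### 5.3 Lossy transfers

Suppose that agents bid for partners, but only a fraction $\gamma\in(0,1)$ of each payment arrives. An otherwise idle provider $p$ can then offer $u$ at most $\psi(u,p)+\gamma\psi(p,u)$, and the same holds with the sides exchanged. Call $\mathcal M$ *$\gamma$-competitive* if, whenever $G(\psi)$ consists of two pairs that share an agent, that agent is matched to a partner with the best offer.

**Corollary 5.** *If $\mathcal M$ satisfies the hypotheses of Theorem 1 and is $\gamma$-competitive for some $\gamma\in(0,1)$, then no costs and transfers make it stable with sublinear regret.*

An arbitrarily small commission therefore brings back the impossibility that transfers removed.

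## 6 DISCUSSION

**Summary.** Under the conditions of Section 3.3, the four desiderata can be met only by tiered surplus maximization. Local rules give greedy matching, a welfare guarantee above one half gives maximum-weight matching, and unit-free rules give the $\ell_q$ family.

**Proof intuition.** An agent corrects its optimism about a partner only by being matched to that partner. Sublinear regret therefore requires that lowering the value of an unchosen pair leave the matching unchanged.

Now give every agent a private outside option. Monotonicity and separability imply that if each pair of a matching beats the options of its two agents, and no other pair does, then that matching is chosen. The options thus act as equilibrium prices.

Two different matchings cannot both be supported in this way. In a market with two users and two providers, this forces the threshold (1), after a change of units, to be an associative operation that is the same for all pairs. Continuous associative operations of this type are built from addition and the maximum, which give the currencies and the tiers.

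**Monotonicity is not enough.** Separability cannot be dropped. Maximizing the larger of the users' total value and the providers' total value is monotone and $\frac12$-high. By Lemma B.2, transfers give it all four desiderata. However, one distant pair can decide which side it favors everywhere, so it is not a tiered maximizer.

**Future work.** We have not classified maps that have jumps, or rules that need to work only when all values are positive or partners are equally informed. Rules that use the history or randomize also lie outside our model. It would be interesting to know whether Theorem 2 holds without Definition 3.

## References

Basu, S., Sankararaman, K. A., and Sankararaman, A. (2021). Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*.

Bohnenblust, F. (1940). An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal*, 6.

Cen, S. H. and Shah, D. (2022). Regret, stability & fairness in matching markets with bandit learners. *AISTATS*. arXiv:2102.06246.

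Chen, W., Wang, Y., and Yuan, Y. (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.

Echenique, F., Root, J., and Sandomirskiy, F. (2024). Stable matching as transport. arXiv:2402.13378.

Eeckhout, J. (2000). On the uniqueness of stable marriage matchings. *Economics Letters*, 69.

Gale, D. and Shapley, L. S. (1962). College admissions and the stability of marriage. *American Mathematical Monthly*, 69.

Jagadeesan, M., Wei, A., Wang, Y., Jordan, M. I., and Steinhardt, J. (2021). Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843.

Kara, T. and Sönmez, T. (1996). Nash implementation of matching rules. *Journal of Economic Theory*, 68.

Kong, F. and Li, S. (2023). Player-optimal stable regret for bandit learning in matching markets. *SODA*.

Krantz, D. H., Luce, R. D., Suppes, P., and Tversky, A. (1971). *Foundations of Measurement*, Vol. I. Academic Press.

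Lensberg, T. (1987). Stability and collective rationality. *Econometrica*, 55.

Lin, S. (2025). Bandit learning in housing markets. arXiv:2511.12629.

Ling, C.-H. (1965). Representation of associative functions. *Publicationes Mathematicae Debrecen*, 12.

Liu, L. T., Mania, H., and Jordan, M. I. (2020). Competing bandits in matching markets. *AISTATS*.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66.

Mishra, D. and Quadir, A. (2014). Non-bossy single object auctions. *Economic Theory Bulletin*, 2.

Mostert, P. S. and Shields, A. L. (1957). On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics*, 65.

Nath, S. and Sen, A. (2015). Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation*, 3.

Peng, B. and Tang, Z. G. (2026). Harmonic Ranking for edge-weighted oblivious matching. arXiv:2608.12176.

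Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. *Econometrica*, 80.

Roberts, K. (1979). The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland.

Sasaki, H. (1995). Consistency and monotonicity in assignment problems. *International Journal of Game Theory*, 24.

Shapley, L. S. and Shubik, M. (1971). The assignment game I: The core. *International Journal of Game Theory*, 1.

# Appendix

## A TECHNICAL DETAILS

For a tame map, $F$ is nonempty, has a closed graph, and equals $\{\mathcal M(\psi)\}$ at regular profiles.

**Definition A.1.** A tame map is *monotone* if $M\in F(\psi)$ implies $M\in F(\psi')$ whenever $\psi'\le\psi$ and $\psi'_e=\psi_e$ for all $e\in M$.

We use two classical results.

**Fact A.2** (Shapley and Shubik, 1971). *Let $M$ be a maximum-weight matching in a bipartite graph with weights $w_e>0$. There is a vector $\pi\ge0$ that vanishes on unmatched agents and satisfies $\pi_u+\pi_p\ge w_{(u,p)}$ on every edge, with equality on $M$.*

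**Fact A.3** (Mostert and Shields, 1957; Ling, 1965). *Let $\oplus$ be a continuous, nondecreasing, associative operation on $[0,\infty]$ with identity $0$. There are disjoint open intervals $(l,r)$, each with a continuous, strictly increasing $\varphi:[l,r]\to[0,\infty]$ satisfying $\varphi(l)=0$, such that*
$$\xi\oplus\eta=\begin{cases}\varphi^{-1}\big(\min\{\varphi(\xi)+\varphi(\eta),\varphi(r)\}\big)&\text{if }\xi,\eta\text{ lie in the same }[l,r],\\ \max(\xi,\eta)&\text{otherwise.}\end{cases}\tag{4}$$

These intervals and the remaining points of $(0,\infty)$ form a tier system.

## B PRELIMINARY RESULTS

**Lemma B.1.** *If a stable rule with a tame map has sublinear regret, then the map is monotone.*

*Proof.* Call a profile *good* if payoffs there have no ties and regret there is sublinear for all $\sigma$ and $T_0$. Almost every profile is good.

Fix a coordinate $(a,a')$ of a pair $e$, and fix the values of all other coordinates. Let $g(w)$ be the chosen matching when $(a,a')$ has value $w$. The finitely many breakpoints of $g$ cut the line into open intervals. Suppose that $g$ omits $e$ on at least one of them. Let $(w_-,w_+)$ be the highest such interval, and let $M^*$ be the value of $g$ there.

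We claim that $g(w_0)=M^*$ whenever $w_0<w_+$ gives a good profile $\mu$. We may assume $w_0\le w_-$. Fix $w_-<c<c'<w_+$ and $\delta>0$. Let all other coordinates be known, and let $T_0(a,a')=n_0=\lceil\sigma^{3/2}\rceil$. Write $X_1,X_2,\dots$ for the samples, $\bar X_n$ for their running means, and $Z_t=\nu_t(a,a')$.

*The report stays high.* Choose $t_0\ge2$ with $t_0^{1-\alpha/2}<\delta/2$, and define the events
$$E_1=\Big\{\bar X_n\ge w_0-\sqrt{\sigma^2\alpha\log(t_0)/n}\ \text{ for }n_0\le n<n_0+t_0\Big\},$$
$$E_2=\big\{X_n\ge c'-n(c'-c)\ \text{ for all }n>n_0\big\}.$$
Gaussian tail bounds give $\mathbb P(E_1^c)\le t_0^{1-\alpha/2}$. For large $\sigma$, they also give
$$\mathbb P(E_2^c)\le\sum_{n>n_0}\exp\!\big(-n^2(c'-c)^2/(8\sigma^2)\big),$$
which tends to $0$ as $\sigma\to\infty$. On $E_1$,
$$Z_{t_0}\ge w_0+(\sqrt2-1)\sqrt{\sigma^2\alpha\log(t_0)/(n_0+t_0)},$$
and the right side tends to $\infty$ with $\sigma$. Fix $\sigma$ so that this bound exceeds $c$ and $\mathbb P(E_1\cap E_2)\ge1-\delta$.

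On $E_1\cap E_2$, induction gives $Z_t\ge c$ for all $t\ge t_0$. If $e$ is not matched at time $t$, then $Z_{t+1}\ge Z_t$. If it is matched, then $Z_t\ge w_+>c'$. Writing $n$ for the new sample count, we get
$$Z_{t+1}\ge\frac{(n-1)Z_t+X_n}{n}\ge c .$$

*The platform almost always plays $M^*$.* Almost surely, no $Z_t$ is a breakpoint, and $\bar X_n\le c$ for all large $n$. On $E_1\cap E_2$, any step $t\ge t_0$ that does not play $M^*$ therefore has $Z_t>w_+$ and matches $e$. For large $n$ and $t\le T$, this requires $n\le2\sigma^2\alpha\log(T)/(c'-c)^2$. Each such step increases $n$, so there are $o(T)$ of them. The expected fraction of steps that play $M^*$ thus has lower limit at least $1-\delta$.

*Some agent has linear regret unless $M^*=\mathcal M(\mu)$.* Suppose that $M^*\ne\mathcal M(\mu)$. If no agent were worse off in $M^*$, then any pair of $M^*\setminus\mathcal M(\mu)$ would block $\mathcal M(\mu)$. Hence $M^*\subsetneq\mathcal M(\mu)$, and an agent who loses its partner is worse off after all.

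So some agent loses an amount $d>0$ in $M^*$. Its regret in any step is at least $-B$, where $d$ and $B$ depend only on the rule and $\mu$. For small $\delta$, its regret satisfies $\liminf\bar R_T/T\ge(1-\delta)d-\delta B>0$. This contradicts goodness and proves the claim.

*Monotonicity.* Let $M\in F(\psi)$ with $e\notin M$, and let $v$ be a positive multiple of the unit vector of coordinate $(a,a')$. Arbitrarily close to $\psi$, there is an open set $O$ on which $\mathcal M=M$. Each $\tilde\psi\in O$ lies below the point $w_+$ of its line. For almost every such $\tilde\psi$, both $\tilde\psi$ and $\tilde\psi-v$ are good and regular. The claim then gives $\mathcal M(\tilde\psi-v)=\mathcal M(\tilde\psi)=M$. Hence $M\in F(\psi-v)$. Lowering one coordinate at a time completes the proof. ∎

**Lemma B.2.** *Let $\mathcal M$ be tame and monotone, and suppose that it chooses only acceptable pairs. Then transfers alone make it stable and give the bound (2).*

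*Proof.* On each chosen pair, use the balanced transfer, so that both agents receive $|\psi_e|/2$. On any other acceptable pair, let the user pay $|\psi_e|$, which makes the user's payoff negative. Use no transfer on unacceptable pairs.

Chosen pairs give positive payoffs, and every other pair gives one of its agents at most $0$. The rule is therefore stable. Each payoff from a pair is one of finitely many nonzero linear forms in its label, so there are no generic ties. If $\mu$ has no zero entry, a stable matching can use only pairs of $\mathcal M(\mu)$, and it must use all of them. It remains to count the steps with $\mathcal M(\nu_t)\neq\mathcal M(\mu)$ for regular $\mu$.

Call step $t$ *typical* if every empirical mean differs from the truth by at most its confidence radius $\nu_t-\hat\mu_t$. A union bound over the $2NL$ coordinates and the $t$ possible sample counts shows that step $t$ is atypical with probability at most $4NLt^{1-\alpha}$. These probabilities sum to at most $4NL(\alpha-1)/(\alpha-2)$.

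Let $K=8\sigma^2\alpha\log(T)/\Delta^2$. Consider a typical step $t\le T$ at which every coordinate of every pair in $M=\mathcal M(\nu_t)$ has more than $K$ samples. Let $\psi'$ equal $\nu_t$ on $M$ and $\mu$ elsewhere. Then $\psi'\le\nu_t$ and $\|\psi'-\mu\|_\infty<\Delta$. Monotonicity gives $M\in F(\psi')=\{\mathcal M(\mu)\}$.

Every typical mistake thus matches a pair that has a coordinate with at most $K$ samples. This happens at most $K$ times for each of the $NL$ pairs. Each mistake costs $a$ at most $\Delta_{\max}(a)$, which proves (2). ∎

## C PROOFS OF MAIN RESULTS (SECTION 4)

In Lemmas C.1–C.6, $\mathcal M$ is separable, tame, monotone and $\kappa$-high. From Lemma C.2 on, it also has no jumps. For a labeled graph $G$, we define $F(G)$ by giving negative values to all other pairs. By separability, neither these values nor the surrounding market matter. Almost every labeling of each graph is regular.

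**Lemma C.1.** *Let $M\in F(G)$.*

*(i) $M$ stays in $F$ when pairs outside $M$ are lowered or deleted.*

*(ii) $M$ has at least $\kappa$ times the welfare of any matching in $G$.*

*(iii) If $G$ is a disjoint union, the restriction of $M$ to each part $G_i$ belongs to $F(G_i)$.*

*(iv) $M$ stays in $F$ when labels on $M$ are raised.*

*(v) If $G'$ is obtained by strictly raising all entries on $M$ and strictly lowering all others, keeping them positive, then $F(G')=\{M\}$.*

*Proof.* Part (i) is monotonicity, and (ii) follows by taking limits. For (iii), a labeling of a disjoint union is regular exactly when each part is regular, and we again take limits.

For (iv), raise the label of $e\in M$ by a fixed vector. Take an open set of labelings, arbitrarily close to $G$, on which $\mathcal M=M$. Choose $G_1$ in this set so that two further graphs are regular: its raised version $G_1'$, and the graph $G_1^-$ obtained by removing both agents of $e$.

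Let $M'=\mathcal M(G_1')$. If $e\notin M'$, then (i) gives $M'\in F(G_1)=\{M\}$, which is absurd. So $e\in M'$. Delete the pairs adjacent to $e$ and apply (iii). Both $M\setminus\{e\}$ and $M'\setminus\{e\}$ then belong to the singleton $F(G_1^-)$, so $M'=M$. Letting $G_1\to G$ proves (iv).

For (v), parts (i) and (iv) show that $M\in F(G'')$ for all $G''$ near $G'$. Hence $\mathcal M=M$ at all regular labelings near $G'$. ∎

Fix a finite set $A$ with at least two users and two providers. Give each $a\in A$ its own *outside partner*, drawn from the other side of the population and not in $A$. An *option of size* $y>0$ joins $a$ to this partner with label $(y,y)$. Size $0$ means no option.

For a pair $e=(u,p)$ in $A$ with label $x$, the *test path* consists of $e$ and options of sizes $y$ at $u$ and $z$ at $p$. Let $\theta_{e,x}(y,z)$ be its threshold (1). By definition, $\theta_{e,\lambda x}=\theta_{e,x}/\lambda$.

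**Lemma C.2.** *The function $\theta=\theta_{e,x}$ is nondecreasing, and*
$$2\kappa(y+z)/|x|\ \le\ \theta(y,z)\ \le\ 2(y+z)/(\kappa|x|).\tag{5}$$
*If $\theta(y,z)<1$, then $F$ of the test path is $\{\{e\}\}$. If $\theta(y,z)>1$, then no member of it contains $e$. The maps $\theta(\cdot,0)$ and $\theta(0,\cdot)$ are increasing bijections of $[0,\infty)$.*

*Proof.* Monotonicity of $\theta$ follows from Lemma C.1(i), and (5) follows from Lemma C.1(ii). The case $\theta>1$ follows from (1), since $\{e\}$ is the only matching that contains $e$.

If $\theta(y,z)<1$, continuity gives $\delta>0$ and $\lambda<1$ with $\{e\}\in F(P(\lambda;(1+\delta)y,(1+\delta)z))$. Now apply Lemma C.1(v).

The map $\theta(\cdot,0)$ is continuous and, by (5), onto $[0,\infty)$. Suppose that it equals $\lambda_0$ on $[y_1,y_2]$, where $0<y_1<y_2$. Consider the entry threshold of the option at $u$ against the single rival $e$ with label $\lambda x$. For $\lambda<\lambda_0$, the option of size $y_1$ is chosen, so this threshold is at most $y_1$. For $\lambda>\lambda_0$, only $e$ is chosen against options of size at most $y_2$, so the threshold is at least $y_2$. This is a jump, which is excluded. The other axis is symmetric. ∎

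Let $G$ be a labeled graph on $A$, with labels $x_e$. A vector $y\in[0,\infty)^A$ *strictly supports* a matching $M$ if it vanishes on the agents unmatched in $M$, and each pair $e=(u,p)$ of $G$ satisfies
$$\theta_{e,x_e}(y_u,y_p)<1\ \text{ if }e\in M,\qquad\theta_{e,x_e}(y_u,y_p)>1\ \text{ if }e\notin M .$$

**Lemma C.3.** *If $y$ strictly supports $M$, then $F(G)=\{M\}$.*

*Proof.* Form $G^+$ by giving each agent $a$ an option of size $y_a$, and take any $M'\in F(G^+)$.

Suppose that $M'$ contains a pair $e=(u,p)$ of $G$ that is not in $M$. Delete everything except $M'$ and the options at $u$ and $p$. The component of $e$ is now its test path. By Lemma C.1(i) and (iii), $\{e\}$ belongs to $F$ of this path, contrary to Lemma C.2.

We may therefore delete all pairs of $G$ outside $M$ while keeping $M'$ in $F$. What remains is the disjoint union of the test paths of the pairs in $M$. Lemma C.2 gives $M'=M$. Thus $M\in F(G^+)$, and deleting the options gives $M\in F(G)$.

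For small $\delta>0$, the vector $y$ still strictly supports $M$ after we multiply the labels on $M$ by $1-\delta$ and the others by $1+\delta$. So $M$ belongs to $F$ of that graph too. Lemma C.1(v) now gives $F(G)=\{M\}$. ∎

**Lemma C.4.** *Take distinct $u_1,u_2,p_1,p_2\in A$ and any positive labels $x_{ij}$ for the pairs $(u_i,p_j)$. Write $\theta_{ij}[y]=\theta_{(u_i,p_j),x_{ij}}(y_{u_i},y_{p_j})$. There are no vectors $y,y'\ge0$ on these four agents with*
$$\theta_{ij}[y]<\theta_{ij}[y']\ \text{ for }i=j,\qquad\theta_{ij}[y]>\theta_{ij}[y']\ \text{ for }i\ne j .$$

*Proof.* Otherwise, choose $\lambda_{ij}$ strictly between $\theta_{ij}[y]$ and $\theta_{ij}[y']$, and use the labels $\lambda_{ij}x_{ij}$. Then $y$ strictly supports one perfect matching and $y'$ strictly supports the other. This contradicts Lemma C.3. ∎

Let $H$ be an index on $A$. Let $\oplus$ be a continuous, nondecreasing, associative operation on $[0,\infty)$ with identity $0$. We say that $(H,\oplus)$ *represents $\mathcal M$ on $A$* if, for every labeled graph $G$ on $A$, we have $F(G)=\{M\}$ whenever some $y\ge0$ vanishes on the agents unmatched in $M$ and satisfies
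$$y_u\oplus y_p<H_e(x_e)\ \text{ on }M,\qquad y_u\oplus y_p>H_e(x_e)\ \text{ on the other pairs of }G.\tag{6}$$

**Lemma C.5.** *Some $(H,\oplus)$ represents $\mathcal M$ on $A$.*

*Proof.* **Step 1: a common unit.** Define an increasing bijection $f_{e,x}$ of $[0,\infty)$ by
$$\theta_{e,x}(\xi,0)=\theta_{e,x}(0,f_{e,x}(\xi)).$$
In the notation of Lemma C.4, we claim that
$$f_{21}^{-1}\circ f_{11}=f_{22}^{-1}\circ f_{12}.\tag{7}$$
Suppose not. After exchanging the providers if necessary, there are $\xi_1,\xi_2>0$ with
$$f_{21}^{-1}(f_{11}(\xi_1))<\xi_2<f_{22}^{-1}(f_{12}(\xi_1)).$$
We can then choose $\eta_1,\eta_2$ such that
$$f_{11}(\xi_1)<\eta_1<f_{21}(\xi_2),\qquad f_{22}(\xi_2)<\eta_2<f_{12}(\xi_1).$$
List coordinates in the order $(u_1,u_2;p_1,p_2)$. The vectors $y=(\xi_1,\xi_2;0,0)$ and $y'=(0,0;\eta_1,\eta_2)$ contradict Lemma C.4. This proves (7).

The four labels in (7) are arbitrary, so $f_{e,x}$ does not depend on $x$. Fix $u_0,p_0\in A$, and put
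$$s_u=f_{up_0},\qquad s_p=f_{u_0p_0}\circ f_{u_0p}^{-1}.$$
Then $f_{up}=s_p^{-1}\circ s_u$ for every pair. This is immediate if $u=u_0$ or $p=p_0$, and it follows from (7) otherwise.

From now on, we measure an option of size $y$ at agent $a$ by $s_a(y)$, and we keep the name $\theta$ for the threshold in these units. Lemmas C.3 and C.4 are unaffected. We now have
$$\theta_{e,x}(\xi,0)=\theta_{e,x}(0,\xi)=:n_{e,x}(\xi).$$
Define
$$H_e(x)=n_{e,x}^{-1}(1),\qquad\xi\oplus_{e,x}\eta=n_{e,x}^{-1}\big(\theta_{e,x}(\xi,\eta)\big).$$
We have $H_e(\lambda x)=n_{e,x}^{-1}(\lambda)$. By Lemma C.1(iv), $\theta_{e,x}$ is nonincreasing in $x$, so $H_e$ is nondecreasing. Thus $H$ is an index.

Each $\oplus_{e,x}$ is nondecreasing, is continuous on $(0,\infty)^2$ and has identity $0$. By (5), it tends to $0$ at the origin. Since $n_{e,x}$ is increasing, Lemma C.4 also holds with $y_{u_i}\oplus_{ij}y_{p_j}$ in place of $\theta_{ij}[y]$.

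**Step 2: associativity.** We claim that, for all $\eta>0$ and $\xi,\zeta\ge0$,
$$(\xi\oplus_{21}\eta)\oplus_{22}\zeta=\xi\oplus_{22}(\eta\oplus_{12}\zeta).\tag{8}$$
Put $b=\xi\oplus_{21}\eta$ and $c=\eta\oplus_{12}\zeta$, both of which are positive. Take
$$y=(\eta-\varepsilon,\ b+\delta;\ 0,\ \zeta),\qquad y'=(0,\ \xi;\ \eta,\ c-\delta).$$
The four operations take the following values.

| Pair | At $y$ | At $y'$ |
|---|---|---|
| $11$ | $\eta-\varepsilon$ | $\eta$ |
| $22$ | $(b+\delta)\oplus_{22}\zeta$ | $\xi\oplus_{22}(c-\delta)$ |
| $21$ | $b+\delta$ | $b$ |
| $12$ | $(\eta-\varepsilon)\oplus_{12}\zeta$ | $c-\delta$ |

Suppose that the left side of (8) is smaller. Choose $\delta>0$ so small that row $22$ is smaller at $y$. Then choose $\varepsilon>0$ so small that row $12$ is larger at $y$. Row $11$ is smaller at $y$ and row $21$ is larger at $y$, so Lemma C.4 is violated.

If the left side of (8) is larger, choose $\delta<0$ and then $\varepsilon<0$ in the same way. All four inequalities reverse, and we exchange $y$ and $y'$. This proves (8).

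Setting $\zeta=0$ in (8) gives $\oplus_{21}=\oplus_{22}$. Setting $\xi=0$ gives $\oplus_{22}=\oplus_{12}$. The agents and labels were arbitrary, so all the operations $\oplus_{e,x}$ equal a single operation $\oplus$. By (8), it is associative.

**Step 3: continuity on the axes.** For $\xi>0$, let $g(\xi)=\lim_{\delta\downarrow0}\xi\oplus\delta$, so that $g(\xi)\ge\xi$. We have
$$g(g(\xi))\le(\xi\oplus\delta)\oplus\delta=\xi\oplus(\delta\oplus\delta),$$
and the right side tends to $g(\xi)$. Hence $g\circ g=g$.

Given $w>0$, choose $\eta>0$ so small that $v=g(\eta)$ satisfies $v\oplus v<w$. Since $w\oplus v\ge w$, continuity gives $\xi\in[v,w]$ with $\xi\oplus v=w$. Then
$$g(\xi\oplus\eta)=\lim_{\delta\downarrow0}\xi\oplus(\eta\oplus\delta)=\xi\oplus v=w .$$
So $g$ is onto $(0,\infty)$, and $g\circ g=g$ makes it the identity. The same argument applies to $\lim_{\delta\downarrow0}\delta\oplus\xi$. Together with monotonicity, this shows that $\oplus$ is continuous on $[0,\infty)^2$.

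Finally, (6) is exactly strict support, so Lemma C.3 completes the proof. ∎

**Lemma C.6.** *A single $(H,\oplus)$ represents $\mathcal M$ on every finite set of agents.*

*Proof.* Let $(H,\oplus)$ represent $\mathcal M$ on $A$, and let $(H',\oplus')$ represent it on $A'\supset A$.

Consider a graph with just two adjacent pairs $e,f$ in $A$, labeled $x$ and $x'$. If $H_e(x)>H_f(x')$, give the shared agent a value of $y$ strictly between these indices, and give the others $0$. By (6),
$$H_e(x)>H_f(x')\quad\Longrightarrow\quad F=\{\{e\}\}.\tag{9}$$
The same holds for $H'$. By continuity, $H_e(x)=H_f(x')$ implies $H'_e(x)=H'_f(x')$.

Define increasing bijections $\chi_{e,x}$ by $H'_e(\lambda x)=\chi_{e,x}(H_e(\lambda x))$. We have just shown that they agree on adjacent pairs for all labels, so they all equal one map $\chi$. Replace $H'$ by $\chi^{-1}\circ H'$, and replace $\xi\oplus'\eta$ by $\chi^{-1}(\chi(\xi)\oplus'\chi(\eta))$. This is again a representation on $A'$, and now $H'=H$ on $A$.

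Next, take a three-pair path in $A$ whose end pairs have indices $\xi,\eta$ and whose middle pair has index $\zeta$. Give the two inner agents values of $y$ slightly above $\xi$ and $\eta$, or slightly below them, and give the outer agents $0$. By (6),
$$\zeta>\xi\oplus\eta\ \Rightarrow\ F=\{\text{middle}\},\qquad\zeta<\xi\oplus\eta\ \Rightarrow\ F=\{\text{ends}\}.\tag{10}$$
The same holds for $\oplus'$, so $\oplus'=\oplus$.

Thus every representation extends to any larger finite set. Extend along an increasing sequence of sets that exhausts the population. ∎

**Lemma C.7.** *Let $M$ be the output of Algorithm 1 on $G$, and let $\oplus$ be the operation (4) of its tier system. There is a vector $y\ge0$ that vanishes on unmatched agents and satisfies $y_u\oplus y_p\ge H_e(x_e)$ on all pairs of $G$, with equality on $M$.*

*Proof.* Give $y_a=c$ to each agent matched in a point tier $\{c\}$. For an interval tier, apply Fact A.2 to the pairs available when that tier is visited, with weights $\varphi(H_e(x_e))$. Give $y_a=\varphi^{-1}(\pi_a)$ to the agents matched there. Give $0$ to agents who are never matched. Equality on $M$ follows from (4).

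Consider any other pair $e$, and recall that $\oplus\ge\max$. If an agent of $e$ was matched in a higher tier, then its value of $y$ is at least the infimum of that tier, which is at least $H_e(x_e)$. Otherwise, $e$ was available in its own tier.

In a point tier, maximality ensures that one agent of $e$ is matched there, so it has $y_a=H_e(x_e)$. In an interval tier, $\pi_u+\pi_p\ge\varphi(H_e(x_e))$. If both agents are matched there, (4) gives the inequality. If only one is, the other has $\pi=0$, so the matched agent alone has $y_a\ge H_e(x_e)$. ∎

**Proof of Theorem 1.** The implication (b) $\Rightarrow$ (a) is immediate.

Assume (a). By Lemma B.1, $\mathcal M$ is monotone, and Lemma C.6 gives a representation $(H,\oplus)$. Since $\oplus\ge\max$, the operation extends continuously to $[0,\infty]$ with $\infty$ absorbing. Fact A.3 gives a tier system.

Let $M$ be the output of the resulting Algorithm 1 on a graph $G$, and take $y$ from Lemma C.7. Multiply the labels on $M$ by $1+\delta$ and the others by $1-\delta$. Then $y$ satisfies (6), so $M$ belongs to $F$ of the perturbed graph. Letting $\delta\downarrow0$ gives $M\in F(G)$. At regular $G$, this says that $M=\mathcal M(G)$, which proves (c).

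Assume (c). We first check that lowering or deleting an unchosen pair does not change the output of Algorithm 1. The choice in the pair's original tier remains optimal and still wins any tie. One of the pair's agents is matched by the end of that tier, so the pair is unavailable in any lower tier.

Now let $M\in F(\psi)$, and let $v\ge0$ vanish on $M$. Take an open set $O$, arbitrarily close to $\psi$, on which $\mathcal M=M$. For almost every $\tilde\psi\in O$, the profile $\tilde\psi-v$ is regular, and $\mathcal M$ agrees with Algorithm 1 at both $\tilde\psi$ and $\tilde\psi-v$. Hence $M\in F(\psi-v)$. So $\mathcal M$ is monotone, and Lemma B.2 gives (b) and (2). ∎

**Proof of Theorem 2.** Suppose that some $c>0$ lies in no interval tier, so that $c\oplus c=c$. Take two users and two providers, and give each of the four pairs a label of index $c$. Let $e$ be a pair with the smallest $|x_e|$, and delete the pair disjoint from it.

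The result is a path with middle pair $e$. By (10) and the closed graph of $F$, the matching $\{e\}$ belongs to $F$. It has at most half the welfare of the two ends, so $\kappa\le1/2$.

If $\kappa>1/2$, the disjoint open intervals must therefore cover $(0,\infty)$. By connectedness, there is only one. Take $h_e=\varphi\circ H_e$. ∎

## D PROOFS FOR EXAMPLE SETTINGS (SECTION 5)

**Proof of Proposition 3.** Suppose that there is an interval tier. Any $\xi$ in it satisfies $\xi\oplus\xi>\xi$. Hence there is an open set of profiles whose graph is a three-pair path with end indices $\xi,\eta$ and middle index $\zeta$, where
$$\max(\xi,\eta)<\zeta<\xi\oplus\eta .$$
Choose such a profile with no payoff ties, and let $(u,p)$ be the middle pair. By (10), the two ends are chosen, so all four agents have positive payoffs from them.

Delete the end pair at $p$. By (9), $(u,p)$ is now chosen. By locality, the payoffs on the remaining pairs have not changed. Stability then implies that $u$ prefers $p$ to its end partner. Symmetrically, $p$ prefers $u$ to its end partner. So $(u,p)$ blocks in the original path, a contradiction.

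All tiers are therefore points. The proof of Theorem 2 gives $\kappa\le1/2$. ∎

**Proof of Theorem 4.**

*Necessity.* Lemma B.1 shows that $\mathcal M$ is monotone. Each threshold (1) is then finite and nondecreasing by Lemma C.1. It is homogeneous because $\mathcal M$ is unit-free. Changing its arguments by factors in $[1-\delta,1+\delta]$ therefore changes it by a factor in the same interval. So $\mathcal M$ has no jumps.

The maps $f$, $s$, $n$ and $\chi$ in Lemmas C.5 and C.6 are now linear, so $H$ and $\oplus$ are homogeneous. We identify $\oplus$ by the argument of Bohnenblust (1940).

Let $c_j=1\oplus\dots\oplus1$ with $j$ terms. This sequence is nondecreasing, and
$$c_j\oplus c_k=c_{j+k},\qquad c_{jk}=c_jc_k .$$
If $c_2=1$, then $\max(\xi,\eta)\le\xi\oplus\eta\le c_2\max(\xi,\eta)$, so $\oplus=\max$ and $q=\infty$.

Otherwise, write $c_2=2^{1/q}$. If $2^i\le j^k<2^{i+1}$, then $2^{i/q}\le c_j^k\le2^{(i+1)/q}$. Letting $k\to\infty$ gives $c_j=j^{1/q}$. Homogeneity now gives
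$$\xi\oplus\eta=(\xi^q+\eta^q)^{1/q}$$
when $(\xi/\eta)^q$ is rational, and continuity gives it in general. This is one tier with $\varphi(\xi)=\xi^q$. The proof of Theorem 1 then identifies $\mathcal M$ almost everywhere.

It remains to check (3). By (9), homogeneity and Lemma C.1(ii), the ratios $H_e(x)/|x|$ and $H_f(x')/|x'|$ of adjacent pairs differ by a factor of at most $1/\kappa$. Any two pairs are adjacent to a common third pair. So all these ratios lie within a factor $\kappa^{-2}$ of each other.

*Properties of $\ell_q$ maps.* These maps are clearly separable and unit-free. We check the three parts of tameness.

For (i), fix the graph and the directions of its labels. Ties between sums, or between indices when $q=\infty$, occur on a null set of scales. Away from ties and zero entries, the map is locally constant.

For (ii), vary one coordinate of a pair $e$. Lowering an unchosen pair has no effect, so the map is constant on the lower half-line where $e$ is unchosen. Where $e$ is chosen, the rest of the matching is the output on the graph without the agents of $e$. So there is at most one change.

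For (iii), make zero entries slightly negative and scale up the chosen labels slightly. If $q<\infty$, the chosen matching becomes the unique maximizer. If $q=\infty$, each other pair falls strictly below an adjacent chosen pair. In both cases, the new profile is regular and has the same output.

*Welfare.* Let $b\le b'$ be the numbers $1$ and $2^{1/q-1}$ in increasing order. Then
$$b(\xi+\eta)\le\xi\oplus\eta\le b'(\xi+\eta),\qquad b/b'=2^{-|1-1/q|}.$$
Let $M$ be the output, take $y$ from Lemma C.7, and let $M'$ be any matching in $G$. We have
$$m\sum_{e\in M'}|x_e|\le\sum_{e\in M'}H_e(x_e)\le b'\sum_ay_a\le\frac{b'}{b}\sum_{e\in M}H_e(x_e)\le\frac{b'm'}{b}\sum_{e\in M}|x_e| .$$
This is the stated guarantee.

For the upper bound, take two users and two providers, and put $k_e=H_e(1,1)/2$. A label proportional to $(1,1)$ with index $\xi$ has welfare $\xi/k_e$. Use such labels to form a path whose ends have index $1$ and whose middle has index $2^{1/q}$. Both the middle and the ends belong to $F$.

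If $q\ge1$, let the middle be the pair with the largest $k_e$. Its welfare is then at most $2^{1/q-1}$ times that of the ends. If $q<1$, let it be the pair with the smallest $k_e$. The welfare of the ends is then at most $2^{1-1/q}$ times that of the middle. In both cases, $\kappa\le2^{-|1-1/q|}$.

*Sufficiency.* Let $\mathcal M$ be separable and tame, and suppose that it agrees almost everywhere with an $\ell_q$ map. On each labeled graph, $\mathcal M(G)\in F(G)$, so the welfare guarantee passes to $\mathcal M$ by taking limits. The proof of (c) $\Rightarrow$ (b) in Theorem 1 does not use the absence of jumps, and it supplies the other three desiderata. ∎

**Proof of Corollary 5.** Suppose that condition (a) of Theorem 1 holds, and let $H$ be the index from Lemma C.6. Fix $e=(u,p)$ and a rival pair at $u$ with label $(3/2,3/2)$. Since
$$2+\gamma>\tfrac32(1+\gamma)>1+2\gamma,$$
the pair $e$ beats this rival with any label near $(2,1)$ and loses with label $(1,2)$. By (9), $H_e(2,1)>H_e(1,2)$. Placing the rival at $p$ instead gives $H_e(1,2)>H_e(2,1)$, a contradiction. ∎
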